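# Sharp exponents for the residue of probabilistic learning inference in random elastic media of Matérn type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic learning inference generates new pairs (medium, solution) from $n$ solved instances of a stochastic boundary value problem, and controls them by a constraint on the residue of the equation. We determine how small this residue can be made. The setting is three-dimensional linear elasticity on a smooth domain, with affine boundary displacements and the residue measured in $H^{-1}$. The elasticity tensor is a smooth, uniformly elliptic, nondegenerate function of a Gaussian field of Matérn type with smoothness $\alpha>0$. The results hold for large $n$, with high probability over the training set.

First, we consider the measures whose Kullback-Leibler divergence from Soize's kernel prior, built on all $n-1$ principal components, is at most $D\le cn$. Their least root-mean-square residue has order $(1+D)^{-\alpha/3}$, with constants independent of $n$. Second, every affine combination of the training pairs has a residue of at least $n^{-\alpha/3-\epsilon}\omega$, where $\omega$ is the Euclidean norm of its weights after removal of the largest one. This exponent is also optimal.

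## 1. Introduction

*(i) Context.* Soize [1] proposes an inference method for a stochastic boundary value problem (BVP) that can be solved only a few times. The training pairs are normalized by principal component analysis (PCA), and a prior measure $P$ is obtained by kernel density estimation. The posterior measure is the Kullback-Leibler projection of $P$ on a set of moment constraints.

A learned pair need not solve the BVP, so one constraint bears on the second moment of its residue. In the homogenization example of [1], the residue is divided by its mean under $P$. The target for its second moment is $1$, and the values obtained lie between $1.24$ and $1.30$. Section 5.12 of [1] reports that this constraint competes with the statistical targets.

We ask whether the residue can be made small in absolute terms, and at what cost in divergence and in training points.

*(ii) Earlier work.* Residue constraints for probabilistic learning on manifolds (PLoM) [2,3] were developed and tested numerically in [4]. The convergence results of [1] concern the computation of the posterior for a fixed training set. They do not estimate the attainable residue.

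Combinations of simulated fields inherit deterministic linear constraints, a fact used in [5]. For nonlinear constraints, Bien et al. [6] note that an average of solutions need not be a solution, and analyze the bias caused by residue penalties in diffusion models.

Kolmogorov widths and covariance eigenvalues measure how well a linear space approximates the worst or the average solution [7]. Independent random information is often nearly optimal for linear approximation [8]. These quantities give no lower bound for our problem, because the posterior may select, after seeing the data, the rare points of the space whose residue is smallest. We know of no earlier quantitative lower bound for such points.

*(iii) Results and organization.* Section 2 states the hypotheses, which are those of the abstract and are in force throughout. For large $n$ and with high probability over the training set, we prove the following.

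- Proposition 1 (Section 3): a measure with divergence $D\le cn$ from $P$ gives at least half of its mass to residues of at least $c(1+D)^{-\alpha/3}$.
- Proposition 2 (Section 3): the lower bound $n^{-\alpha/3-\epsilon}\omega$ holds simultaneously for all affine combinations of the training pairs. In particular, the training pairs are the only exact solutions in their affine hull.
- Proposition 3 (Section 4): the order in Proposition 1 is reached by a measure that approximates a new, independent solution.

Section 5 applies these results to the constraint of [1], shows that the exponent in Proposition 2 is optimal, and discusses the scope of the hypotheses.

We use several known tools: the Green operator of micromechanics [10], small-ball estimates combined with a net as in random matrix theory [9], the leave-one-out formula of least squares, and a variant of reverse water-filling [11].

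**Notations**

$n$: number of training points ($N_d$ in [1]).
$\mathbb S$: symmetric $3\times3$ matrices; $\theta\odot b$: symmetrized tensor product; $\nabla^s$: symmetrized gradient.
$\mathbf 1_j$: $j$-th vector of a canonical basis.
$|\cdot|$: Euclidean norm; $\|\cdot\|$: $L^2$ norm or operator norm; $\|\cdot\|_{HS}$: Hilbert-Schmidt norm.
$\|\cdot\|_\beta$: norm of $C^\beta(\overline\Omega)$.
$\mathcal P$, $E$: probability and expectation for the random fields; $E_Q$: expectation under $Q$.
$D(Q,P)$: Kullback-Leibler divergence of $Q$ from $P$.
$c$, $C$: positive constants that may change from line to line. They depend only on the model and, in the propositions, on the fixed parameters $\epsilon$ and $A$.

## 2. Setting of the problem and outline of the method

### 2.1. Stochastic boundary value problem

Let $\Omega$ be a domain with $C^\infty$ boundary such that $\overline\Omega\subset\,]0,2\pi[^3$. Fix $\bar e\in\mathbb S$ with $|\bar e|=1$. For a continuous field $g:\overline\Omega\to\mathbb R^q$, let $y$ solve

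$$\operatorname{div}(\mathbf c(g)\nabla^sy)=0\ \text{ in }\Omega,\qquad y(\xi)=\bar e\,\xi\ \text{ on }\partial\Omega, \tag{2.1}$$

and let $\mathcal E(g)=\nabla^sy$ be its strain. This is one load case of the homogenization problem of [1]. Lower bounds for one load case also apply to the residue summed over the six cases.

**Hypothesis 1 (Constitutive mapping).** *The mapping $\mathbf c$, from $\mathbb R^q$ into the symmetric operators on $\mathbb S$, is smooth and bounded together with all its derivatives. For some $c_0>0$, all $g\in\mathbb R^q$ and all $e\in\mathbb S$,*

$$\langle\mathbf c(g)e,e\rangle\ge c_0|e|^2,\qquad \sum_{a=1}^q|\partial_a\mathbf c(g)e|^2\ge c_0\exp(-|g|/c_0)\,|e|^2. \tag{2.2}$$

**Hypothesis 2 (Gaussian field).** *Put $\operatorname{cas}=\cos+\sin$. For $i=(k,a)\in\mathbb Z^3\times\{1,\dots,q\}$, let $\varphi_i(\xi)=\operatorname{cas}(k\cdot\xi)\mathbf 1_a$. For some $\alpha>0$,*

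$$G=\sum_i\sigma_i\zeta_i\varphi_i,\qquad c\le(1+|k|)^{\alpha+3/2}\sigma_i\le C, \tag{2.3}$$

*in which the $\zeta_i$ are independent standard Gaussian variables.*

**Remark 1.** Hypothesis 1 allows any finite contrast and any anisotropy. An example is $\mathbf c(g)=(2+\tanh g_1)\,\mathbf c_1(g_2,\dots,g_q)$, where $\mathbf c_1$ is uniformly elliptic and bounded together with all its derivatives. After a change of the unit of length, Hypothesis 2 covers independent Matérn components of smoothness $\alpha$ with arbitrary correlation lengths; see Theorem 2.3 of [12] and its proof. No scale separation is assumed.

### 2.2. Learned realizations and their residue

**Definition 1.** Let $G_1,\dots,G_n$ be independent copies of $G$. The training points are $X_j=(G_j,\mathcal E(G_j))$, in $\mathbb X=L^2(\Omega;\mathbb R^q\times\mathbb S)$. For $w,w'\in\mathbb R^n$, put

$$g_w=\sum_jw_jG_j,\qquad e_w=\sum_jw_j\mathcal E(G_j),\qquad R(w,w')=\|e_w-\mathcal E(g_{w'})\|.$$

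Let $\mathbb W=\{w:\sum_jw_j=1\}$. For $w\in\mathbb W$, the learned realization $x(w)=(g_w,e_w)$ has the residue

$$\rho(w)=\|\operatorname{div}(\mathbf c(g_w)e_w)\|_{H^{-1}(\Omega)}.$$

For $w\in\mathbb R^n$, the distance from $w$ to the union of the coordinate axes is

$$\omega(w)=\big(|w|^2-\max_jw_j^2\big)^{1/2}.$$

For $w\in\mathbb W$, the field $e_w$ is the strain of the combined displacement, which satisfies the boundary condition. Korn's inequality therefore gives

$$c\,R(w,w)\le\rho(w)\le C\,R(w,w). \tag{2.4}$$

For fixed $w$, the covariance of $g_w$ is $|w|^2$ times that of $G$. Thus $\omega(w)^2$ is the relative variance supplied by all training points except the dominant one. If $w\in\mathbb W$ and $|w_j|$ is maximal, the Cauchy-Schwarz inequality gives

$$|w-\mathbf 1_j|\le\sqrt n\,\omega(w). \tag{2.5}$$

### 2.3. Prior measure expressed in the weights

The training points are almost surely affinely independent. As in Section 5.6 of [1], we keep all $n-1$ principal components:

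$$x=\bar x+\sum_{i=1}^{n-1}\sqrt{\kappa_i}\,\eta_i\,\phi_i,\qquad\kappa_1\ge\dots\ge\kappa_{n-1}>0. \tag{2.6}$$

The coordinates $\eta^1,\dots,\eta^n$ of the training points satisfy $\sum_j\eta^j=0$ and $\sum_j\eta^j\otimes\eta^j=(n-1)I$. The prior of [1, Definition 1] is the uniform mixture of the Gaussian measures $\mathcal N(t\eta^j,\hat s^2I)$, with

$$s=\Big(\frac4{n(n+1)}\Big)^{1/(n+3)},\qquad t=\Big(s^2+\frac{n-1}n\Big)^{-1/2},\qquad\hat s=ts.$$

It is centered with identity covariance. Both $t$ and $\hat s$ tend to $1/\sqrt2$.

The normalization implies $\langle\eta^j,\eta^l\rangle=(n-1)(\delta_{jl}-1/n)$. Hence the weights of the point (2.6) are $w_j=1/n+\langle\eta^j,\eta\rangle/(n-1)$. The prior is therefore the law $P$ on $\mathbb W$ of

$$w_j=t\,\delta_{jJ}+\frac{1-t}n+\frac{\hat s}{\sqrt{n-1}}(Z_j-\bar Z). \tag{2.7}$$

Here $J$ is uniform on $\{1,\dots,n\}$, $Z$ is an independent standard Gaussian vector, and $\bar Z$ is the mean of its components. In particular, **$P$ does not depend on the training set**, nor on the inner product used for the PCA. We also write $P$ for the law of $(J,Z)$.

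A posterior is any probability measure $Q$ on $\mathbb W$, and may depend on the training set. We use the standard entropy inequality

$$Q(\mathcal B)\le\frac{D(Q,P)+\log2}{\log(1/P(\mathcal B))}. \tag{2.8}$$

### 2.4. Outline of the method

We vary the Fourier coefficients of the training fields at frequencies of order $K$, while keeping the learned medium fixed. Its exact strain then stays fixed. The learned strain moves in a number of directions of order $K^3$, because different training media respond differently to the same oscillation. The two strains are therefore exponentially unlikely to be much closer than $K^{-\alpha}$. This argument needs no regularity bound on the learned medium.

## 3. Mathematical analysis of the lower bounds

Put $\beta=\min(\alpha,1)/2$ and $\gamma=\beta/3$. For $K\ge1$, let

$$I_K=\{(k,a):K\le|k|<2K\},\qquad m=\#I_K\asymp K^3,\qquad\sigma=K^{-\alpha-3/2}.$$

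Write $G=G^\circ+G^K$, in which $G^K$ is the part of (2.3) indexed by $I_K$. The two terms are independent. Orthogonality on the cube gives $\|\sum_{I_K}\sigma_iz_i\varphi_i\|\le C\sigma|z|$.

We have $E|G^K(\xi)|^2\le CK^{-2\alpha}$ and

$$E|G^K(\xi)-G^K(\xi')|^2\le CK^{-2\alpha}\min(1,K|\xi-\xi'|)^2\le CK^{-\beta}|\xi-\xi'|^{3\beta}.$$

Kolmogorov's criterion gives the first bound below, for every $p\ge1$. Summation over dyadic $K$, Fernique's theorem and Jensen's inequality give the second:

$$\big(E\|G^K\|_\beta^p\big)^{1/p}\le C_pK^{-\gamma},\qquad E\exp(c\|\widetilde G\|_\beta^2)\le C. \tag{3.1}$$

Here $\widetilde G$ is any finite or cofinite part of the series (2.3).

**Definition 2 (Symbol of a medium).** For $\theta\in S^2$ and $g\in\mathbb R^q$, define the acoustic tensor by $N_\theta b=(\mathbf c(g)(\theta\odot b))\theta$. It is uniformly positive definite. Put

$$S_{\theta,a}(g)e=\theta\odot N_\theta^{-1}\big((\partial_a\mathbf c(g)e)\theta\big).$$

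The symbol of a field $g$ is the function

$$\mathcal S(g):(\xi,\theta,a)\mapsto S_{\theta,a}(g(\xi))\,\mathcal E(g)(\xi).$$

Its $L^2$ norm is taken with the uniform probability measure on $(\theta,a)$.

We put $\Lambda(g)=C_*(1+\|g\|_\beta)^{C_*}$, where $C_*\ge1$ is fixed large enough for Lemmas 1 and 2. In their proofs, $O_g(x)$ denotes a quantity bounded by $x$ times a polynomial in $\|g\|_\beta$.

**Lemma 1 (Dependence on the medium).** *Let $g,f,h\in C^\beta$, and let $\Phi$ be $\mathcal E$ or $\mathcal S$. Then $\|\nabla y\|_\beta\le\Lambda(g)$, $\|\mathcal E(g)\|\ge c$, $\|\Phi(g)\|\le C$, and*

$$\|\Phi(g+f)-\Phi(g)\|\le C\|f\|_\infty,\qquad\|\mathcal E(g+f)-\mathcal E(g)-\mathcal E'(g)f\|\le C\|f\|_\infty^2, \tag{3.2}$$

$$\|\Phi'(g)h\|\le\Lambda(g)\|h\|,\qquad\|(\Phi'(g+f)-\Phi'(g))h\|\le\Lambda(g)\Lambda(f)\|f\|_\beta\|h\|. \tag{3.3}$$

**Proof.** Let $\Gamma_g\tau=\nabla^sv$, where $v\in H_0^1$ solves $\operatorname{div}(\mathbf c(g)\nabla^sv)=\operatorname{div}\tau$. Korn's inequality gives

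$$\|\Gamma_g\tau\|\le C\|\operatorname{div}\tau\|_{H^{-1}}\le C\|\tau\|.$$

The global Schauder estimate for Dirichlet systems in divergence form that satisfy the Legendre-Hadamard condition [13, Chapter 5] gives $\|\nabla v\|_\beta=O_g(\|\tau\|_\beta)$. The constant is polynomial because, after rescaling balls of radius $c(1+\|g\|_\beta)^{-1/\beta}$, the coefficients have bounded Hölder norm.

Since $\mathcal E(g)=\bar e-\Gamma_g(\mathbf c(g)\bar e)$ and its spatial mean is $\bar e$, the first three bounds follow. With $\Delta=\mathbf c(g+f)-\mathbf c(g)$, subtracting the equations gives

$$\mathcal E(g+f)-\mathcal E(g)=-\Gamma_{g+f}(\Delta\,\mathcal E(g)),\qquad\Gamma_{g+f}-\Gamma_g=-\Gamma_{g+f}\,\Delta\,\Gamma_g. \tag{3.4}$$

These identities give (3.2) for $\mathcal E$, with

$$\mathcal E'(g)h=-\Gamma_g\Big(\sum_ah_a\,\partial_a\mathbf c(g)\,\mathcal E(g)\Big). \tag{3.5}$$

They also give $\|\Gamma_{g+f}-\Gamma_g\|\le C\|f\|_\infty$. With the Schauder estimate, they bound $\|\mathcal E(g+f)-\mathcal E(g)\|_\infty$ by $\|f\|_\beta$ times a polynomial in $\|g\|_\beta$ and $\|f\|_\beta$. Substitution in (3.5) proves (3.3) for $\mathcal E$. The bounds for $\mathcal S$ follow from the product rule, since $S_{\theta,a}$ and its derivatives are bounded. ∎

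Let $\Pi_K$ be the orthogonal projection of $L^2(\Omega;\mathbb S)$ on the trigonometric polynomials with frequencies $|k|\le3K$. Its rank is at most $C_1m$, for a constant $C_1\ge1$.

**Lemma 2 (Response to oscillations).** *For $g,\tilde g\in C^\beta$ and real numbers $x,\tilde x$,*

$$\frac1m\sum_{i\in I_K}\|\Pi_K(x\mathcal E'(g)-\tilde x\mathcal E'(\tilde g))\varphi_i\|^2\ge\|x\mathcal S(g)-\tilde x\mathcal S(\tilde g)\|^2-\big(x^2\Lambda(g)^2+\tilde x^2\Lambda(\tilde g)^2\big)K^{-\gamma}, \tag{3.6}$$

$$\frac1m\sum_{i\in I_K}\|\mathcal S'(g)\varphi_i\|^2\ge c\exp(-2\|g\|_\infty/c_0)-\Lambda(g)^2K^{-\gamma}. \tag{3.7}$$

**Proof.** (a) *One oscillation.* Write $\psi=\operatorname{cas}(k\cdot\xi)$ and $\theta=k/|k|$. We first show that

$$\|\mathcal E'(g)\varphi_{k,a}+\psi\,S_{\theta,a}(g)\mathcal E(g)\|=O_g(|k|^{-\gamma}). \tag{3.8}$$

Put $\tau=\partial_a\mathbf c(g)\mathcal E(g)$, $b=N_\theta^{-1}\tau\theta$ and $\mu=\mathbf c(g)(\theta\odot b)-\tau$. Then $\mu\theta=0$.

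Let $r=|k|^{-1/3}$. Define $b_r$ and $\mu_r$ by setting $b$ and $\mu$ to zero within distance $2r$ of $\partial\Omega$, and then mollifying at scale $r$. Since $\beta\le1/2$, the $L^2$ errors are $O_g(r^\beta)$. Derivatives of order $l$ are $O_g(r^{-l})$, and still $\mu_r\theta=0$.

Let $\chi=\sin(k\cdot\xi)-\cos(k\cdot\xi)$ and $v=|k|^{-1}\chi\,b_r\in H_0^1$. In $L^2$,

$$\nabla^sv=\psi\,\theta\odot b+O_g(|k|^{-\gamma}),\qquad\mathbf c(g)\nabla^sv-\psi\tau=\psi\mu_r+O_g(|k|^{-\gamma}).$$

We have $\operatorname{div}(\psi\mu_r)=\psi\operatorname{div}\mu_r$. Since $\psi=|k|^{-1}\theta\cdot\nabla\chi$, one integration by parts bounds its $H^{-1}$ norm by $O_g(|k|^{-1}r^{-2})$. Hence $\|\nabla^sv-\Gamma_g(\psi\tau)\|=O_g(|k|^{-\gamma})$, which proves (3.8).

(b) *Averaging.* Let $p(\xi,\theta,a)$ take values in a Hilbert space and have $C^\beta$ norm at most $B$ in $(\xi,\theta)$. Then

$$\Big|\frac1m\sum_{(k,a)\in I_K}\|\psi\,p(\cdot,k/|k|,a)\|^2-\|p\|^2\Big|\le CB^2K^{-\beta}. \tag{3.9}$$

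Indeed, $\psi^2=1+\sin(2k\cdot\xi)$. The oscillating term contributes $O(B^2K^{-\beta})$, by a translation of half a period. The remaining term is a Riemann sum over a spherical shell, with an error of the same order.

Take $p=x\mathcal S(g)-\tilde x\mathcal S(\tilde g)$. By periodic extension and Jackson's theorem, $p(\cdot,\theta,a)$ is within $CBK^{-\beta}$ of a trigonometric polynomial with frequencies at most $K$. Thus $\|(I-\Pi_K)\psi\,p(\cdot,\theta,a)\|\le CBK^{-\beta}$. Together with (3.8) and (3.9), this proves (3.6).

(c) *Nondegeneracy.* For $\tau\in\mathbb S$, the variance in $\theta$ of $\theta\odot N_\theta^{-1}\tau\theta$ is at least $c|\tau|^2$. By compactness of the set of tensors with the given ellipticity bounds, it suffices to show that this variance vanishes only for $\tau=0$.

If it vanishes, the matrix does not depend on $\theta$, and its quadratic form is zero on every plane $\theta^\perp$. The matrix is then zero. Hence $\tau\theta=0$ for all $\theta$, and $\tau=0$.

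With (2.2), we obtain for all $e,u_1,\dots,u_q\in\mathbb S$,

$$\operatorname*{mean}_{\theta,a}|S_{\theta,a}(g)e-u_a|^2\ge c\exp(-|g|/c_0)|e|^2. \tag{3.10}$$

By (3.8), $\mathcal S'(g)\varphi_{k,a'}=\psi p+O_g(K^{-\gamma})$ in $L^2$, where $\theta'=k/|k|$ and

$$p=\big(\partial_{a'}S_{\theta,a}-S_{\theta,a}S_{\theta',a'}\big)\mathcal E(g).$$

The mean of $|p|^2$ over $\theta'$ is at least the variance of $p$ in $\theta'$. This variance is the mean of $|S_{\theta,a}(S_{\theta',a'}-\bar S_{a'})\mathcal E(g)|^2$, where $\bar S_{a'}$ is the mean of $S_{\theta',a'}$ over $\theta'$. Apply (3.10) in $(\theta,a)$ and then in $(\theta',a')$. Eq. (3.9) and $\|\mathcal E(g)\|\ge c$ give (3.7). ∎

**Lemma 3 (Small-ball estimate).** *Let $\zeta$ be a standard Gaussian vector in a Euclidean space, $V$ a subspace and $\mathcal C$ a convex Borel set. Let $F$ be a $C^1$ mapping into a Hilbert space, and $F_0$ a Borel mapping invariant under translations by $V$. Let $T$ be linear on $V$, let $u>0$, and put $c_1=1/(40\sqrt{C_1})$. Assume that*

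$$\operatorname{rank}T\le C_1m,\qquad\|T\|\le U,\qquad\|T\|_{HS}^2\ge mu^2,\qquad\sup_{z\in\mathcal C}\|F'(z)|_V-T\|\le c_1u.$$

*Then*

$$\mathcal P\big\{\zeta\in\mathcal C,\ \|F(\zeta)-F_0(\zeta)\|\le c_1\sqrt m\,u^2/U\big\}\le\exp\big(-mu^2/(2U^2)\big).$$

**Proof.** Let $\tau=u/\sqrt{2C_1}$, and let $\ell$ be the number of singular values of $T$ that are at least $\tau$. From $mu^2\le\ell U^2+C_1m\tau^2$ we get $\ell\ge mu^2/(2U^2)$. The threshold in the event is therefore at most $\tau\sqrt\ell/20$.

Let $V_0\subset V$ be spanned by the corresponding singular vectors. If $z,z'\in\mathcal C$ and $z-z'\in V_0$, integration along the segment gives $\|F(z)-F(z')\|\ge\tau|z-z'|/2$, while $F_0(z)=F_0(z')$. The event thus meets each translate of $V_0$ in a set of diameter at most $r=\sqrt\ell/5$.

A ball of radius $r$ in $\mathbb R^\ell$ has Gaussian measure at most

$$\frac{(r^2/2)^{\ell/2}}{\Gamma(\ell/2+1)}\le(\mathrm e\,r^2/\ell)^{\ell/2}\le\mathrm e^{-\ell}.$$

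Integration over $V_0^\perp$ finishes the proof. ∎

For $j\ne l$, we measure the separation of two training symbols by

$$d_{jl}=\min_{x^2+\tilde x^2=1}\|x\mathcal S(G_j)-\tilde x\mathcal S(G_l)\|.$$

**Lemma 4 (Separation of the symbols).** *For every $p\ge1$ and $r>0$, $\mathcal P\{d_{12}\le r\}\le C_pr^p$.*

**Proof.** Let $K\to\infty$. By (3.1), the two inequalities

$$\|G^\circ\|_\beta\le(\log K)^{2/3},\qquad\|G^K\|_\beta\le K^{-\gamma/2}$$

fail with probability $O(K^{-p})$ for every $p$. Condition on a field $G^\circ$ satisfying the first. The second defines a convex set $\mathcal C$ of coefficients $(\zeta_i)_{i\in I_K}$.

Take $F=\mathcal S(G^\circ+G^K)$, $V=\mathbb R^m$, $T=F'(0)$, and $F_0$ equal to a constant $f$. By (3.7) and (3.3), we can take $u=\sigma K^{-o(1)}$ and $U=\sigma K^{o(1)}$. Moreover $\|F'-T\|\le\sigma K^{-\gamma/2+o(1)}$ on $\mathcal C$. Lemma 3 applies for large $K$, with a threshold $K^{-\alpha-o(1)}$. Hence

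$$\sup_f\mathcal P\{\|\mathcal S(G)-f\|\le K^{-\alpha-1}\}=O(K^{-p})\quad\text{for every }p.$$

Equivalently, $\mathcal S(G)$ lies in any given ball of radius $r$ with probability $O(r^p)$ for every $p$.

If $d_{12}\le r\le1$, then, after a possible exchange of the indices, $\|\mathcal S(G_1)-x\mathcal S(G_2)\|\le\sqrt2\,r$ for some $|x|\le1$. Given $G_2$, this places $\mathcal S(G_1)$ in a union of $C/r$ balls of radius $Cr$. The result follows. ∎

Put $Y_j=\Lambda(G_j^K)\|G_j^K\|_\beta$. It is a nonnegative convex function of the coefficients of $G_j^K$.

**Lemma 5 (Fixed weights).** *There are constants $c_2,C_2$ with the following property. Let $0<\delta\le1\le B$, $K^\gamma\ge C_2B^2/\delta^2$ and $w,w'\in\mathbb R^n$. Condition on $G_1^\circ,\dots,G_n^\circ$, and fix a set $\mathcal J$ of indices for which $\Lambda(G_j^\circ)\le B$. Let $v\in\mathbb R^{\mathcal J}$ be a unit vector of which $w'|_{\mathcal J}$ is a multiple. Put*

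$$\mu_{jl}=w_j^2v_l^2,\qquad\varpi^2=\sum\mu_{jl},$$

*where sums run over ordered pairs of distinct elements of $\mathcal J$. If $\varpi>0$, the conditional probability that*

$$\sum\mu_{jl}d_{jl}^2\ge\delta^2\varpi^2,\qquad\sum\mu_{jl}Y_j^2\le\Big(\frac{c_2\delta\varpi}B\Big)^2,\qquad R(w,w')\le\frac{c_2\delta^2}BK^{-\alpha}\varpi \tag{3.11}$$

*all hold is at most $\exp(-c_2\delta^2B^{-2}K^3)$.*

**Proof.** Let $z_j\in\mathbb R^m$ be the normalized coefficients of $G_j^K$, and put

$$V=\Big\{z:\ z_j=0\text{ for }j\notin\mathcal J,\ \ \sum_{j\in\mathcal J}v_jz_j=0\Big\}.$$

The field $g_{w'}$ is invariant under translations by $V$. We apply Lemma 3 with $F=\Pi_Ke_w$, $F_0=\Pi_K\mathcal E(g_{w'})$ and $T=F'(0)|_V$. The convex set $\mathcal C$ is defined by the second inequality in (3.11).

(a) *Upper bounds.* For $z\in V$, the constraint and the Cauchy-Schwarz inequality give $|z_j|^2\le(1-v_j^2)|z|^2$. At most one index has $v_j^2>1/2$. Hence $\sum_{\mathcal J}|z_j|^2/(1-v_j^2)\le3|z|^2$, with $0/0=0$. Since $\sum_{l\ne j}\mu_{jl}=w_j^2(1-v_j^2)$, we obtain for all numbers $b_j\ge0$,

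$$\sum_{j\in\mathcal J}|w_j|\,b_j\,|z_j|\le\sqrt3\,|z|\Big(\sum\mu_{jl}b_j^2\Big)^{1/2}.$$

Use (3.3), first with $b_j=1$ and then with $b_j=Y_j$. This gives

$$\|T\|\le C\sigma B\varpi,\qquad\sup_{\mathcal C}\|F'|_V-T\|\le Cc_2\,\sigma\delta\varpi.$$

(b) *Lower bound.* For vectors $a_j$ in a Hilbert space, consider the mapping $x\mapsto\sum x_ja_j$ restricted to $v^\perp$. Its squared Hilbert-Schmidt norm is

$$\sum_j\|a_j\|^2-\Big\|\sum_jv_ja_j\Big\|^2=\sum_{j<l}\|v_la_j-v_ja_l\|^2.$$

Applying this identity to each Fourier mode gives

$$\|T\|_{HS}^2=\sum_{i\in I_K}\sigma_i^2\sum_{j<l}\big\|\Pi_K\big(w_jv_l\,\mathcal E'(G_j^\circ)-w_lv_j\,\mathcal E'(G_l^\circ)\big)\varphi_i\big\|^2.$$

We may assume that the first two inequalities in (3.11) hold at some point $z$, since otherwise the event is empty. Evaluate $d_{jl}$ and $Y_j$ at that point. Eq. (3.2) gives $\|\mathcal S(G_j)-\mathcal S(G_j^\circ)\|\le CY_j$. Hence (3.6) yields

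$$\|T\|_{HS}^2\ge cm\sigma^2\sum\mu_{jl}\big(\tfrac12d_{jl}^2-CY_j^2-B^2K^{-\gamma}\big)\ge\tfrac c4\,m\sigma^2\delta^2\varpi^2,$$

provided that $c_2$ is small and $C_2$ is large.

Lemma 3 now applies with $u=c\sigma\delta\varpi$ and $U=C\sigma B\varpi$, after a further reduction of $c_2$. We conclude by using $\|F-F_0\|\le R(w,w')$ and $\sqrt m\,\sigma\asymp K^{-\alpha}$. ∎

**Proposition 1 (Residue for a given divergence).** *Assume Hypotheses 1 and 2, and let $\epsilon\in\,]0,1[$. There is $c>0$ such that, for all sufficiently large $n$, the following holds with probability at least $1-\epsilon$ over the training set. Every probability measure $Q$ on $\mathbb W$ with $D=D(Q,P)\le cn$ satisfies*

$$Q\big\{\rho\ge c\,(1+D)^{-\alpha/3}\big\}\ge\tfrac12 .$$

**Proof.** In this proof $K$ ranges over the powers of $2$ that exceed a large constant $K_0$.

(a) *Training set.* By (3.1), the variables $\Lambda_j^*=\sup_K\Lambda(G_j^\circ)$ and $Y_j^*=\sup_KK^{\gamma/2}Y_j$ have finite moments of all orders, bounded independently of $K_0$. By Markov's inequality and Lemma 4, we can fix $B,M\ge1$ and $\delta_0\in\,]0,1]$ so that, with probability at least $1-\epsilon/2$ for large $n$:

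- at least $0.9n$ indices satisfy $\Lambda_j^*\le B$;
- at most $0.1n^2$ ordered pairs satisfy $d_{jl}<\delta_0$;
- $\sum_j(Y_j^*)^2\le Mn$ and $\max_j(Y_j^*)^2\le n^{\gamma/3}$.

We assume these properties in steps (c) and (d).

(b) *Weights.* With $P$-probability at least $1-\mathrm e^{-cn}$, we have $|\bar Z|\le0.01$, $|Z|^2\le2n$, and $|Z_j|\ge0.1$ for at least $0.9n$ indices. The last assertion uses $P\{|Z_1|<0.1\}<0.08$. Call this event $\mathcal W$.

On $\mathcal W$, for large $n$, Eq. (2.7) gives $|w|\le2$ and $w_j^2\le2(1+Z_j^2)/n$ for $j\ne J$. It also gives $|w_j|\ge1/(20\sqrt n)$ for at least $0.9n-1$ indices $j\ne J$. In particular,

$$P\{\omega<1/25\}\le\mathrm e^{-cn}. \tag{3.12}$$

(c) *First inequality in (3.11).* Take $w'=w$ and $\mathcal J=\{j\ne J:\Lambda(G_j^\circ)\le B\}$. On $\mathcal W$, at least $0.8n-1$ elements of $\mathcal J$ satisfy $|w_j|\ge1/(20\sqrt n)$, and $v_l^2\ge w_l^2/4$ on $\mathcal J$. Hence at least $n^2/2$ ordered pairs satisfy both $\mu_{jl}\ge(800n)^{-2}$ and $d_{jl}\ge\delta_0$. It follows that $1/1200\le\varpi\le2$, and that the first inequality holds with $\delta=\delta_0/2400$.

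(d) *Second inequality in (3.11).* On $\mathcal W$,

$$\sum\mu_{jl}Y_j^2\le\frac2nK^{-\gamma}\sum_j(1+Z_j^2)(Y_j^*)^2.$$

For large $K_0$, the second inequality can therefore fail on $\mathcal W$ only if $\sum_jZ_j^2(Y_j^*)^2>cnK^\gamma$. With $\lambda=n^{-\gamma/3}/4$,

$$E_P\exp\Big(\lambda\sum_jZ_j^2(Y_j^*)^2\Big)=\prod_j\big(1-2\lambda(Y_j^*)^2\big)^{-1/2}\le\mathrm e^{2\lambda Mn}.$$

For large $K_0$, this failure thus has $P$-probability at most

$$\exp(-cn^{1-\gamma/3}K^\gamma)\le\exp(-c\min(n,K^3)).$$

(e) *Conclusion.* Let $\mathcal B_K$ be the event that $\varpi>0$ and (3.11) holds. Since $(J,Z)$ is independent of the training set, Lemma 5 and Fubini's theorem give $E\,P(\mathcal B_K)\le\exp(-2c_3K^3)$ for some $c_3>0$. Apply Markov's inequality and sum over $K$. For large $K_0$, with probability at least $1-\epsilon/2$, we have $P(\mathcal B_K)\le\exp(-c_3K^3)$ for every $K$.

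Combining this with the previous steps and (2.4), we obtain with probability at least $1-\epsilon$,

$$P\{\rho\le cK^{-\alpha}\}\le3\exp(-c\min(n,K^3))\quad\text{for every }K.$$

Choose $K$ with $L(1+D)\le K^3<8L(1+D)$, where $L$ is a large constant. If $D\le n/(16L)$ and $n$ is large, then $K^3\le n$. Eq. (2.8) now gives $Q\{\rho\le cK^{-\alpha}\}\le1/2$. ∎

**Proposition 2 (Residue of every learned realization).** *Assume Hypotheses 1 and 2, and let $\epsilon,A>0$. For all sufficiently large $n$, the following two statements hold with probability at least $1-n^{-A}$ over the training set.*

*(a) For every $w\in\mathbb W$,*

$$\rho(w)\ge n^{-\alpha/3-\epsilon}\,\omega(w).$$

*(b) For all $w,w'\in\mathbb R^n$ with $|w|,|w'|\le n^A$ and $\omega(w)\ge n^{-A}$,*

$$R(w,w')\ge n^{-\alpha/3-\epsilon}\,\omega(w).$$

**Proof.** We may assume $\epsilon\le1$ and $A\ge\alpha+5$. Put $\tau=n^{-\alpha/3-\epsilon/2}$ and

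$$\vartheta=\min\Big(\frac\gamma{13},\frac\epsilon{8+4\alpha}\Big),\qquad B=n^\vartheta,\qquad\delta=n^{-\vartheta},\qquad K=n^{1/3+2\vartheta}.$$

Then $K^\gamma\delta^2/B^2\to\infty$. Let $\mathcal G$ be the event that $\Lambda(G_j^\circ)\le B$, $Y_j\le BK^{-\gamma}$ and $d_{jl}\ge\delta$ for all $j\ne l$. By (3.1) and Lemma 4, $\mathcal P(\mathcal G^c)=O(n^{-p})$ for every $p$.

*Proof of (b).* Fix $(w,w')$ and take $\mathcal J=\{1,\dots,n\}$ in Lemma 5. We have

$$\varpi^2=|w|^2-\sum_jw_j^2v_j^2\ge\omega(w)^2.$$

On $\mathcal G$, the first two inequalities in (3.11) hold. Since $(3+2\alpha)\vartheta<\epsilon/2$, we obtain for large $n$,

$$\mathcal P\big(\mathcal G\cap\{R(w,w')\le2\tau\omega(w)\}\big)\le\exp(-c_2n^{1+2\vartheta}).$$

The set of pairs in (b) has a net of mesh $n^{-2A-3}$ with at most $n^{Cn}$ points. The union bound over this net is $O(n^{-p})$ for every $p$.

On $\mathcal G$ we have $\|G_j\|_\infty\le2B$, so Lemma 1 shows that $R$ is $Cn$-Lipschitz. Also $\omega$ is $1$-Lipschitz, and $\tau\omega\ge n^{-2A}$ on the set considered. Consequently,

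$$R(w,w')\ge\tau\,\omega(w)\quad\text{for all pairs in (b)}. \tag{3.13}$$

*Proof of (a).* By (2.4), it suffices to deduce from (3.13) that $R(w,w)\ge\tau\omega/2$, where $\omega=\omega(w)>0$. We distinguish three cases.

If $n^{-A}\le\omega\le n^{A-1}$, then (2.5) gives $|w|\le n^A$, and (3.13) applies directly.

If $\omega>n^{A-1}$, apply (3.13) to $\tilde w=n^{A-1}w/\omega$ and $w'=0$. This gives $\|e_{\tilde w}\|\ge\tau n^{A-1}-C$. Hence

$$R(w,w)\ge\|e_w\|-C\ge(\tau-2Cn^{1-A})\,\omega\ge\tau\omega/2.$$

If $\omega<n^{-A}$, write $w=\mathbf 1_j+u$ as in (2.5), and put $r=n^{-A}/\omega>1$. Define

$$\Psi(u)=e_{\mathbf 1_j+u}-\mathcal E(g_{\mathbf 1_j+u}).$$

By (3.2), $\Psi$ differs from a linear mapping by at most $C\|g_u\|_\infty^2\le n^2|u|^2$. With (2.5), this gives

$$\|\Psi(ru)-r\Psi(u)\|\le2r^2n^3\omega^2=2n^{3-A}r\omega.$$

Since $\omega(\mathbf 1_j+ru)=n^{-A}$, Eq. (3.13) gives $\|\Psi(ru)\|\ge\tau r\omega$. Thus $\|\Psi(u)\|\ge(\tau-2n^{3-A})\omega\ge\tau\omega/2$. ∎

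## 4. Construction of a measure that reaches the lower bound

Fix an integer $r>\alpha$, and let $X=(G,\mathcal E(G))$.

**Lemma 6 (Linear approximation).** *For each integer $\ell\ge0$, there is a deterministic subspace $\mathbb X_\ell\subset\mathbb X$ of dimension at most $\ell$ such that*

$$E\operatorname{dist}(X,\mathbb X_\ell)^2\le C(1+\ell)^{-2\alpha/3}.$$

**Proof.** Let $g$ be smooth. We follow the usual proof of elliptic regularity. Differentiate (2.1) along $r$ vector fields tangent to $\partial\Omega$ and use Korn's inequality. Then recover the normal derivatives from the equation by inverting the acoustic tensor. This gives

$$\|\nabla y\|_{H^r}\le C\|\nabla y\|_{H^{r-1}}+C\sum_{a\ge1,\ b\ge0,\ a+b\le r}\big\|\,|\nabla^a(\mathbf c(g))|\,|\nabla^{b+1}y|\,\big\|,$$

with $C$ independent of $g$. By the Gagliardo-Nirenberg inequalities [14, Section 13.3], each term of the sum is at most

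$$C\big(\|\mathbf c(g)\|_{H^r}\|\nabla y\|_\infty\big)^{a/(a+b)}\,\|\nabla y\|_{H^r}^{b/(a+b)}.$$

Interpolation and Young's inequality absorb the highest norm into the left-hand side. Moser's composition estimate [14] and Lemma 1 then give

$$\|\mathcal E(g)\|_{H^r}\le C\Lambda(g)(1+\|g\|_\infty)^r(1+\|g\|_{H^r}). \tag{4.1}$$

Let $g$ be the part of (2.3) with $|k|<K$. In every $L^p(\mathcal P)$ with $p<\infty$, the variables $\|G-g\|$, $\|g\|_{H^r}$ and $\Lambda(g)$ are respectively $O(K^{-\alpha})$, $O(K^{r-\alpha})$ and $O(1)$.

Eq. (3.4) gives $\|\mathcal E(G)-\mathcal E(g)\|\le C\Lambda(g)\|G-g\|$. Periodic extension gives $\|(I-\Pi_K)\mathcal E(g)\|\le CK^{-r}\|\mathcal E(g)\|_{H^r}$. By (4.1), the root-mean-square distance from $X$ to the trigonometric polynomials with frequencies at most $3K$ is $O(K^{-\alpha})$.

This space has dimension $O(K^3)$, so we choose $K\asymp\ell^{1/3}$. For bounded $\ell$, we take $\mathbb X_\ell=\{0\}$. ∎

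**Proposition 3 (Optimality of Proposition 1).** *Assume Hypotheses 1 and 2, and let $\epsilon\in\,]0,1[$. There are $c,C$ such that, for all sufficiently large $n$ and each $D\in[0,cn]$, the following holds with probability at least $1-\epsilon$ over the training set. There is a probability measure $Q$ on $\mathbb W$ with*

$$D(Q,P)\le D,\qquad E_Q\,\rho^2\le C(1+D)^{-2\alpha/3}.$$

*Moreover, let $X_0$ be a new independent copy of $X$. After conditioning $X_0$ on an event whose probability, given the training set, is at least $1-\epsilon$, it can be coupled with $w\sim Q$ so that the mean of $\|x(w)-X_0\|^2$ is at most $C(1+D)^{-2\alpha/3}$.*

**Proof.** Write $X_0=(G_0,\mathcal E(G_0))$. Let $L$ be a large constant, and let $\ell$ be an integer with $1\le\ell\le n/(2L)$.

(a) *Weights for a new solution.* Let $f_i$ be an orthonormal basis of $\mathbb X_\ell$. Let $M$ be the orthogonal projection of $\mathbb R^{n+1}$ on the span of $(1,\dots,1)$ and the vectors $(\langle X_j,f_i\rangle)_{0\le j\le n}$. Put $\Delta_j=\sum_{l=0}^n(I-M)_{jl}X_l$. Then

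$$\operatorname{tr}M\le\ell+1,\qquad\sum_{j=0}^n\|\Delta_j\|^2\le\sum_{j=0}^n\operatorname{dist}(X_j,\mathbb X_\ell)^2.$$

By exchangeability and Lemma 6, $EM_{00}\le2\ell/n$ and $E\|\Delta_0\|^2\le C\ell^{-2\alpha/3}$. For large $L$, the event

$$\mathcal F=\big\{M_{00}\le L\ell/n,\ \ \|\Delta_0\|^2\le L\ell^{-2\alpha/3},\ \ \Lambda(G_0)\le L\big\}$$

has probability at least $1-\epsilon^2/2$. With probability at least $1-\epsilon/2$, its conditional probability given the training set is therefore at least $1-\epsilon$.

On $\mathcal F$, put $w_j^0=M_{0j}/(1-M_{00})$ for $1\le j\le n$. Since $M$ is an orthogonal projection that fixes $(1,\dots,1)$,

$$w^0\in\mathbb W,\qquad|w^0|^2=\frac{M_{00}}{1-M_{00}},\qquad X_0-x(w^0)=\frac{\Delta_0}{1-M_{00}}.$$

Here $M_{00}\le1/2$. The PCA coordinates $\eta^0=\sum_jw_j^0\eta^j$ satisfy $|\eta^0|^2\le n|w^0|^2\le2L\ell$.

(b) *Definition of $Q$.* Given the training set, draw $X_0$ conditionally on $\mathcal F$. Independently, draw a uniform index $J$ and standard Gaussian variables $Z_i$. Let $Q$ be the law of the weights of the point (2.6) with coordinates

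$$\eta_i=\eta_i^0+(i/\ell)^r\hat sZ_i\quad(i\le\ell),\qquad\eta_i=t\eta_i^J+\hat sZ_i\quad(i>\ell).$$

Let $E'$ be the expectation over these draws. Joint convexity of the divergence and its expression for Gaussian measures give

$$D(Q,P)\le\sum_{i\le\ell}\Big(\frac{E'(\eta_i^0-t\eta_i^J)^2}{2\hat s^2}+r\log\frac\ell i\Big)\le C_3\,\ell.$$

(c) *Error.* Put $\Sigma=\sum_i\kappa_i\min(1,i/\ell)^{2r}$. Since the eigenvalues decrease, $\ell\kappa_\ell\le(2r+1)\Sigma$. For $i>\ell$, the coordinate $\eta_i$ is centered, has variance one, and is independent of $X_0$. Therefore

$$E'\|x(w)-x(w^0)\|^2\le\Sigma+2L\ell\kappa_\ell\le C\Sigma.$$

The optimality of PCA and Lemma 6 give $E\sum_{i>l}\kappa_i\le C(1+l)^{-2\alpha/3}$. Summation by parts yields

$$E\Sigma\le2r\,\ell^{-2r}\sum_{l=0}^{\ell-1}(l+1)^{2r-1}E\sum_{i>l}\kappa_i\le C\ell^{-2\alpha/3}.$$

By Markov's inequality, $\Sigma\le C\ell^{-2\alpha/3}$ with probability at least $1-\epsilon/2$. In that case, $E'\|x(w)-X_0\|^2\le C\ell^{-2\alpha/3}$. Since $X_0$ solves the BVP,

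$$\rho(w)\le C\|\mathbf c(g_w)e_w-\mathbf c(G_0)\mathcal E(G_0)\|\le C\Lambda(G_0)\,\|x(w)-X_0\|.$$

For $C_3\le D\le cn$, the choice $\ell=\lfloor D/C_3\rfloor$ proves the proposition.

For $D<C_3$, take $Q=P$ and an independent $X_0$. We have $\rho(w)\le C\|x(w)\|$, and $E_P\|x(w)\|^2=\|\bar x\|^2+\sum_i\kappa_i$ has bounded expectation. Markov's inequality finishes the proof. ∎

## 5. Application to the constraint on the normalized residue

### 5.1. Cost of a given target

As in [1], we normalize the residue by $\rho_0=E_P\rho$. For $b>0$, consider the constraint

$$E_Q(\rho/\rho_0)^2\le b. \tag{5.1}$$

A posterior that meets the residue target $b$ satisfies (5.1), whatever other moment constraints are imposed.

**Proposition 4 (Consequences for the inference).** *Assume Hypotheses 1 and 2, and let $\epsilon\in\,]0,1[$. There are $c,C$ such that, for all sufficiently large $n$, each of the following statements holds with probability at least $1-\epsilon$.*

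*(a) We have $c\le\rho_0\le C$.*

*(b) For all $b>0$, every $Q$ satisfying (5.1) has*

$$1+D(Q,P)\ge c\min\big(n,\,b^{-3/(2\alpha)}\big),\qquad E_Q\min_j|w-\mathbf 1_j|^2\le n^{1+2\alpha/3+\epsilon}\,b.$$

*(c) For a given $b\in[Cn^{-2\alpha/3},1]$, some $Q$ satisfying (5.1) has $D(Q,P)\le Cb^{-3/(2\alpha)}$.*

*(d) Some $w\in\mathbb W$ has $\omega(w)\ge1/25$ and $\rho(w)\le Cn^{-\alpha/3}$.*

**Proof.** We apply the previous propositions with $\epsilon/4$ in place of $\epsilon$.

(a) This is the case $D=0$ of Propositions 1 and 3.

(b) If $D(Q,P)\le cn$, Proposition 1 gives $b\rho_0^2\ge c(1+D(Q,P))^{-2\alpha/3}$. With (a), this proves the first inequality. The second follows from (a), Eq. (2.5) and Proposition 2(a).

(c) Use (a) and Proposition 3, with $D$ equal to a large constant times $b^{-3/(2\alpha)}$.

(d) Apply Proposition 3 with $D=c'n$, where $c'$ is small. Eqs. (2.8) and (3.12) give $Q\{\omega<1/25\}\le1/4$. Markov's inequality gives $Q\{\rho>Cn^{-\alpha/3}\}\le1/4$. Any point outside these two sets has the required properties. ∎

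### 5.2. Discussion of the results

(i) By Proposition 4(a), the reference residue $\rho_0$ does not tend to zero as the training set grows. The target $b=1$ therefore keeps the residue at a fixed positive order. Reducing it requires a growing divergence from the prior, whatever the size of the training set.

(ii) For an exponential covariance, $\alpha=1/2$. A small root-mean-square residue $\rho$ then costs a divergence of order $\rho^{-6}$, as long as $\rho^{-6}\le cn$. Among realizations with $\omega\ge1/25$, the least residue is $n^{-1/6+o(1)}$.

(iii) Proposition 2(a) does not involve the prior, the surrogate model or the sampler. It applies to every method whose output lies in the affine hull of the training pairs. This includes PLoM based on a joint PCA, truncated or not. A realization with residue much smaller than $n^{-\alpha/3-\epsilon}$ has weights close to a multiple of a single $\mathbf 1_j$. This multiple may be zero, as for the average of the training set, whose fluctuations are strongly reduced.

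(iv) Proposition 2(b) concerns a natural repair. One keeps the learned medium $g_{w'}$ and recomputes the weights $w$ of the strain, for instance by Galerkin projection on the training solutions. In the stated range of weights, the strain error obeys the same lower bound.

(v) The results concern the continuous BVP on a smooth domain, under Hypotheses 1 and 2. The example of [1] uses a plate, a fixed mesh, a field with random spectral measure and $n=50$, and we make no numerical prediction for it. The lower bounds also hold for any residue norm that dominates the $H^{-1}$ norm. The upper bounds are proved only in $H^{-1}$, and without additional moment constraints. Proposition 4(d) shows that the exponent in Proposition 2(a) is optimal, but leaves a gap of a factor $n^\epsilon$.

## 6. Conclusions

For the elastic media of Hypotheses 1 and 2, we have determined how far the residue constraint of probabilistic learning inference can be tightened. With a divergence $D\le cn$ from the kernel prior, the least root-mean-square residue in $H^{-1}$ has order $(1+D)^{-\alpha/3}$. With no restriction on the divergence, realizations with $\omega\ge1/25$ still have a least residue $n^{-\alpha/3+o(1)}$. Both statements hold with high probability over a large training set. A better exponent requires either giving up the lower bound on $\omega$ or leaving the affine hull of the training pairs.
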